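# Online Covering and Packing with Revocable Experts: The Optimal Ratio Is $(1+1/\varepsilon+o(1))\ln K$ for Fixed Slack $\varepsilon\le 1$

Claude

*Autonomous unpublished manuscript*

## Abstract

Kevi and Nguyễn study online covering with $K$ experts against `LIN-COMB`, the best time-varying combination of the experts. They state an $O(\log K)$ guarantee for 0–1 problems and ask about packing. We determine how far this guarantee extends to fractional problems with both covering and packing constraints. In our model the algorithm and the experts may release resources without refund, and the algorithm may exceed packing constraints by a factor $1+\varepsilon$.

For every fixed $\varepsilon\in(0,1]$, the optimal competitive ratio is $(1+1/\varepsilon+o(1))\ln K$ as $K\to\infty$. The lower bound uses 0–1 experts that satisfy every constraint revealed so far, and a benchmark solution that never changes. If constraints may expire, the ratio is $(1+o(1))(1+1/\varepsilon)\ln K$ whenever $K^{-o(1)}\le\varepsilon\le1$.

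We also settle the problem of chasing positive bodies with at most $d$ variables per covering constraint. Its optimal ratio is $\Theta(\varepsilon^{-1}\log d)$ for all $d\ge2$ and $\varepsilon\in(0,1]$. This improves both the upper and the lower bound of Bhattacharya, Buchbinder, Levin and Saranurak.

## 1 Introduction

An online algorithm with several sources of advice can hope for more than matching the best source, since a changing blend of them may be much cheaper than any single one. Kevi and Nguyễn [12] express this goal through the `LIN-COMB` benchmark. For online covering they state a ratio of $O(\log(K\rho))$. Here $\rho$ measures the variation of the experts' total suggestion for a resource, and $\rho\le K$ for 0–1 experts. They leave packing constraints as an open direction.

Their experts have two properties: they satisfy all constraints revealed so far, and they never decrease a variable. Under the second property, `LIN-COMB` equals the cost of the best single expert (Appendix A). To obtain a benchmark that gains from blending, we let the experts revise their solutions.

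Every convex combination of feasible experts respects the packing constraints, so one might expect these constraints to cost little. We show that they multiply the optimal $\ln K$ ratio by exactly $1+1/\varepsilon$, up to lower-order terms, where $\varepsilon$ is the permitted violation.

### 1.1 Model and Problem

**Covering and packing with experts.** There are $n$ resources with known unit costs $c_i>0$. Round $t$ presents a finite system of covering constraints $a\cdot x\ge1$ and packing constraints $p\cdot x\le1$, with $a,p\ge0$. In examples we use other positive right-hand sides, which can be scaled to $1$.

The algorithm outputs $x^t\in\mathbb R_+^n$ with $a\cdot x^t\ge1$ and $p\cdot x^t\le1+\varepsilon$ for all constraints of the round. Starting from $x^0=0$, it pays for its purchases:
$$\operatorname{cost}(x)=\sum_t\sum_i c_i\,(x_i^t-x_i^{t-1})^+ .$$
An instance is *persistent* if every constraint stays in all later systems, as in [12]. Otherwise constraints may *expire*.

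**Experts.** Before answering in round $t$, the algorithm sees vectors $s_1^t,\dots,s_K^t\in\mathbb R_+^n$. Each satisfies the current system without violation. We do not require $s_k^t\ge s_k^{t-1}$. If a construction has fewer than $K$ experts, we repeat one of them.

**Benchmark.** We set
$$\texttt{LIN-COMB}=\min\bigl\{\operatorname{cost}(y):\ y^t\in\operatorname{conv}(s_1^t,\dots,s_K^t)\text{ for all }t\bigr\}.$$
This is the linear program used in the analysis of [12], with the weights summing to one. Their original formulation only asks a nondecreasing solution to *dominate* a convex combination. Our main result holds for that version too, provided the benchmark respects the packing constraints. Indeed, the upper bound allows domination, and the persistent lower bound uses one fixed vector that lies in every convex hull.

An algorithm is $R$-competitive if its cost is at most $R\cdot\texttt{LIN-COMB}$ on every instance. Against an oblivious adversary, replacing a randomized algorithm by its mean preserves feasibility and does not increase the cost. We therefore consider deterministic algorithms only.

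### 1.2 Our approach and contribution

We prove three results, for $\varepsilon\in(0,1]$.

1. For fixed $\varepsilon$, every algorithm has ratio at least $(1+1/\varepsilon-o(1))\ln K$. This holds on persistent instances with unit costs, 0–1 coefficients and 0–1 experts (Theorem 1).
2. If constraints may expire, then for each $\eta>0$ there is $c>0$ such that the ratio is at least $(1-\eta)(1+1/\varepsilon)\ln K$ for all large $K$ and all $\varepsilon\ge K^{-c}$ (Theorem 2).
3. One algorithm attains $(1+1/\varepsilon)(\ln K+\ln\ln K+O(1))$ on all instances with $K\ge3$, with no dependence on $n$ or $\rho$ (Theorem 3).

The lower bounds rest on a two-state Markov chain. Resources move at random between a set that must be covered and a set that is capped. Mass leaves the first set faster than it can return, so the algorithm must keep buying. In hindsight, a few resources behave as if they followed a balanced chain, and a fixed solution concentrated on them nearly satisfies all the constraints. The ratio of the algorithm's loss rate to the relative entropy rate of the two chains gives the constant $1+1/\varepsilon$. We then build feasible experts whose convex hull contains the fixed solution but reveals nothing about future moves.

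The algorithm applies shifted multiplicative updates to the *level sets* of each variable. One shift then works at every scale.

### 1.3 Related work and discussions

For pure covering, Anand, Ge, Kumar and Panigrahi [1] prove a $\Theta(\log K)$ bound against the best expert. The counterexample in [12] concerns a coordinate-by-coordinate reading of their dynamic benchmark and does not affect this bound. By Appendix A, the order $\log K$ is thus already optimal in the model of [12]. The study of combining online algorithms goes back to work such as [3].

The closest work to ours is that of Bhattacharya, Buchbinder, Levin and Saranurak [5] on *chasing positive bodies*. This is our problem without experts, measured against the cheapest feasible sequence. If each covering constraint has at most $d$ variables, they obtain the ratio $O(\varepsilon^{-1}\log(d/\varepsilon))$. Their lower bound in dimension $n$ is
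$$\Omega\Bigl(\max\Bigl\{\min\Bigl(\tfrac{1}{\varepsilon\sqrt{\log(1/\varepsilon)}},\sqrt n\Bigr),\ \log n\Bigr\}\Bigr).$$
This leaves open whether the logarithm and $1/\varepsilon$ must multiply, and we know of no later improvement. Corollary 1 shows that they must. It also removes the $\log(1/\varepsilon)$ term from the upper bound, and it gives the leading constant when $\varepsilon=d^{-o(1)}$.

Without slack, related problems have polynomial ratios. Switching among $K$ predictors in metrical task systems has ratio $\Theta(K^2)$ [2, 6]. Chasing convex bodies in dimension $n$ has ratio $\Omega(n)$ in every norm [11]. These results do not address the dependence on $\varepsilon$.

Several of our tools are known. Shifted entropic updates appear in [5, 8, 12], potential-function analyses of them in [1, 9], and the tightening of suggestions in [1, 12]. Lemma 2 is a soft-covering argument in the sense of Wyner [13].

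## 2 Lower bounds for covering and packing with experts

### 2.1 Construction

Fix $\varepsilon\in(0,1]$, a parameter $q\in(0,1/30]$ and an integer $N\ge2$. Put
$$\varepsilon'=\frac{\varepsilon}{1+\varepsilon},\qquad \kappa=\varepsilon-\varepsilon'=\varepsilon\varepsilon',\qquad \pi=\frac1{2-q},\qquad T=\Bigl\lfloor\frac{2(1-q)\ln N}{(1+14q)\,q\kappa}\Bigr\rfloor .$$
Then $\pi\ge1/2$ and $\varepsilon^2\le2\kappa$. Since $\varepsilon/\kappa=1+1/\varepsilon$, we have
$$\frac{q\varepsilon T}{2}\ \ge\ (1-15q)\Bigl(1+\frac1\varepsilon\Bigr)\ln N-1,\qquad T\le\frac{4\ln N}{q\varepsilon^2}.\tag{1}$$

**Random sets.** Each of $N$ *labels* is either *up* or *down*. The labels evolve independently, and each is initially up with probability $\pi$. There are $T$ phases, each consisting of an odd round and an even round.

1. In an odd round $t$, let $S_t$ be the set of up labels. After the round, each of them turns down with probability $q(1+\varepsilon)$.
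2. In an even round $t$, let $S_t$ be the set of down labels. After the round, each of them turns up with probability $q/(1+\varepsilon)$.

We will attach labels to resources of unit cost, and write $x(S)$ for the total amount on resources whose label is in $S$. Odd rounds will bound $x(S_t)$ from below, and even rounds will bound it from above.

### 2.2 Analysis

**Lemma 1.** *Suppose rounds $1,\dots,\tau$ are played from an initial solution $x^0$, where $\tau\le2T$. Suppose the event $\{\tau\ge t\}$ and the solution $x^t$ are determined by $S_1,\dots,S_t$. Then the expected purchase of labelled resources is at least*
$$\mathbb E\Bigl[\sum_{t\le\tau,\ t\text{ odd}}q(1+\varepsilon)\,x^t(S_t)\ -\sum_{t\le\tau,\ t\text{ even}}\frac{q}{1+\varepsilon}\,x^t(S_t)\Bigr]-x^0([N]).$$

*Proof.* Follow the algorithm's total amount on up labels. It starts at no more than $x^0([N])$ and stays nonnegative. A move of the algorithm raises it by at most the amount purchased. Given the past, the label changes after round $t$ alter it in expectation by $-q(1+\varepsilon)x^t(S_t)$ if $t$ is odd, and by $q\,x^t(S_t)/(1+\varepsilon)$ if $t$ is even. Summing over the rounds gives the claim. $\square$

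**Lemma 2.** *Let $\delta_N=8N^{-q^2/2}$. There is a vector $\nu\in\mathbb R_+^N$, depending on the whole random process, such that $\mathbb E\,\nu([N])=1$ and*
$$\mathbb E\,|\nu([N])-1|\le\delta_N,\qquad \mathbb E\,|\nu(S_t)-\pi|\le\delta_N\quad(1\le t\le2T).$$

*Proof.* Let $P$ be the law of the trajectory of one label. Let $Q$ be the law with the same initial distribution and both transition probabilities replaced by $q$. Since $1-\pi+q\pi=\pi$, under $Q$ the label belongs to each $S_t$ with probability $\pi$.

Let $L=dQ/dP$, let $L_i$ be its value on the trajectory of label $i$, and set $\nu_i=L_i/N$. Then $\mathbb E\,\nu([N])=1$ and $\mathbb E\,\nu(S_t)=\pi$. To bound the deviations we estimate $\mathbb E_PL^{1+q}=\mathbb E_QL^q$.

The ratio $L$ has one factor for each round in which the label belongs to $S_t$. Turning down contributes $1/(1+\varepsilon)$, and turning up contributes $1+\varepsilon$. Staying up and staying down contribute, respectively,
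$$u=\frac{1-q}{1-q-q\varepsilon}\le1+2q\varepsilon,\qquad v=\frac{1-q}{1-q+q\varepsilon'}\ge1-2q\varepsilon .$$
We have $(1-q)(u-1)=q\varepsilon u$ and $(1-q)(1-v)=q\varepsilon'v$. The inequality $w^q\le1+q(w-1)$ therefore gives
$$(1-q)u^q\le1-q+q^2\varepsilon u,\qquad(1-q)v^q\le1-q-q^2\varepsilon'v.\tag{2}$$

Let $\gamma=(\varepsilon+\varepsilon')/2$ and $G=1+q\gamma$. Give the two states the weights $f(\text{up})=G/(1+\varepsilon)^q$ and $f(\text{down})=1$, which differ by a factor of at most $2$. Consider the $q$-th power of the likelihood ratio so far, multiplied by the weight of the current state. Turning up multiplies this quantity by $G$, and turning down multiplies it by $1/G$. Under $Q$, its expected growth factor over one phase depends only on the state at the start of the phase:
$$\lambda_{\rm down}=qG+(1-q)v^q\ \le\ 1+q^2(\gamma-\varepsilon'v)\ \le\ 1+q^2\kappa\bigl(\tfrac12+2q\bigr),\tag{3}$$
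$$\lambda_{\rm up}=(1-q)u^q+\frac qG\lambda_{\rm down}\ \le\ 1+q^2\bigl(\varepsilon u-\gamma+q\gamma^2+q\kappa\bigr)\ \le\ 1+q^2\kappa\bigl(\tfrac12+7q\bigr).\tag{4}$$
These steps are justified as follows.

- Line (3) uses (2), $\gamma-\varepsilon'=\kappa/2$ and $\varepsilon\varepsilon'=\kappa$.
- The first inequality of (4) uses (2), $\lambda_{\rm down}\le1+q^2\kappa$ and $1/G\le\min\{1,\,1-q\gamma+q^2\gamma^2\}$.
- The second inequality of (4) uses $\varepsilon-\gamma=\kappa/2$ and $\gamma^2\le\varepsilon^2\le2\kappa$.

By the choice of $T$,
$$\mathbb E_PL^{1+q}\le2\exp\bigl(q^2\kappa(1+14q)T/2\bigr)\le2N^{q-q^2}.$$

The von Bahr–Esseen inequality [4] states that $\mathbb E|\sum_iX_i|^r\le2\sum_i\mathbb E|X_i|^r$ for independent centered variables and $1\le r\le2$. Apply it with $r=1+q$ to $X_i=L_i\mathbf 1[i\in S_t]-\pi$, or to $X_i=L_i-1$. In both cases $\|X_i\|_r\le2\|L\|_r$, so
$$\frac1N\,\mathbb E\Bigl|\sum_iX_i\Bigr|\le2\bigl(2N^{-q}\,\mathbb E_PL^{1+q}\bigr)^{1/(1+q)}\le2\bigl(4N^{-q^2}\bigr)^{1/(1+q)}\le\delta_N.\qquad\square$$

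For the first theorem, the experts must satisfy all past constraints. Listing every feasible candidate would take too many experts. We therefore run many independent copies of the process on a product space, and list candidates only for the copy in progress.

**Theorem 1.** *Fix $\varepsilon\in(0,1]$. As $K\to\infty$, every algorithm has competitive ratio at least $(1+1/\varepsilon-o(1))\ln K$. This holds on persistent instances with unit costs, 0–1 coefficients and 0–1 experts, even against a benchmark that uses the same vector in all rounds.*

*Proof.* Fix $q$ and set
$$N=\bigl\lceil e^{(\ln K)^{1/3}}\bigr\rceil,\qquad J=\lceil\ln N\rceil,\qquad B=\lfloor\ln K/\ln N\rfloor-J .$$
Then $B\ln N=(1-o(1))\ln K$ and $N^{B+J}\le K$. Moreover, $T=O(J)$ and $B=O(J^2)$.

*Constraints.* The resources are the pairs $(j,\omega)\in\mathbb Z_J\times[N]^B$. From the start, a packing constraint bounds the total amount of all resources by $J$.

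There are $B$ stages, each using an independent copy of the random sets. In stage $\beta$, the label of $(j,\omega)$ is $\omega_\beta$. Round $t$ of the stage adds the constraint
$$x(S_t)\ge(\pi-q\varepsilon)J\quad(t\text{ odd}),\qquad\qquad x(S_t)\le(\pi+q\varepsilon)J\quad(t\text{ even}).\tag{5}$$

Call a list $\ell\in[N]^{\mathbb Z_J}$ *valid* at round $t$ of a stage if the counts $|\{j:\ell_j\in S_{t'}\}|$ obey the bounds (5) for all $t'\le t$. Validity is preserved by cyclic shifts. If some round has no valid list, the whole instance ends just before that round. Let $\ell^\beta$ be the lexicographically first list that is valid at the last played round of stage $\beta$. If no round of that stage is played, let $\ell^\beta$ be arbitrary.

*Experts.* In a round of stage $\beta$ there is one expert for each choice of

- shifts $h_1,\dots,h_{\beta-1}\in\mathbb Z_J$,
- a currently valid list $\ell$, and
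- symbols $\omega_{\beta+1},\dots,\omega_B\in[N]$.

This expert selects the $J$ resources
$$\bigl(j,\ (\ell^1_{j+h_1},\dots,\ell^{\beta-1}_{j+h_{\beta-1}},\ \ell_j,\ \omega_{\beta+1},\dots,\omega_B)\bigr),\qquad j\in\mathbb Z_J .$$
It satisfies every constraint revealed so far. There are at most $J^{\beta-1}N^JN^{B-\beta}\le K$ experts, and they depend only on the sets already revealed.

*Benchmark.* Let $\mu^\beta$ be the empirical distribution of the entries of $\ell^\beta$, and define
$$y(j,\omega)=\prod_{\beta=1}^B\mu^\beta(\omega_\beta).$$
In any round of stage $\beta$, draw an expert by making the following choices independently. The shifts are uniform, $\ell$ is a uniform cyclic shift of $\ell^\beta$, and $\omega_{\beta'}\sim\mu^{\beta'}$ for $\beta'>\beta$. The mean of this expert is $y$. Hence $y$ lies in every convex hull, and $\texttt{LIN-COMB}\le J$.

*The instance rarely ends early.* Consider one stage. By Lemma 2 and Markov's inequality, with probability $1-O(T\delta_N)$ all $2T+1$ deviations in that lemma are at most $q\varepsilon/8$. In that case the distribution $\nu/\nu([N])$ gives each $S_t$ a probability within $q\varepsilon/2$ of $\pi$.

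Draw $J$ independent samples from this distribution. By Hoeffding's inequality, they violate some bound in (5) with probability at most $4Te^{-Jq^2\varepsilon^2/2}$, which is below $1$ for large $K$. So a list valid for the whole stage exists. Since $BT\delta_N\to0$, all stages are completed with probability $1-o(1)$.

*Cost.* Apply Lemma 1 to each stage, conditioned on the earlier stages. The algorithm enters the stage holding at most $(1+\varepsilon)J\le2J$. Each odd round contributes at least $q(1+\varepsilon)(\pi-q\varepsilon)J$. Each even round subtracts at most $q(\pi+q\varepsilon)J$, because the permitted violation cancels the factor $1/(1+\varepsilon)$. The difference is at least $q\varepsilon J(\frac12-3q)$.

There are no more even rounds than odd rounds, and the expected total number of odd rounds is $(1-o(1))BT$. By (1), the expected cost is at least
$$BJ\Bigl[(1-o(1))(1-6q)\frac{q\varepsilon T}{2}-2\Bigr]\ \ge\ (1-21q-o(1))\Bigl(1+\frac1\varepsilon\Bigr)J\ln K .$$
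Since $q$ can be arbitrarily small, the theorem follows. $\square$

When constraints may expire, a single copy of the process is enough, and $\varepsilon$ can be polynomially small.

**Theorem 2.** *For each $q\in(0,1/30]$ there is $K_0$ such that the following holds for all $K\ge K_0$ and $K^{-q^2/20}\le\varepsilon\le1$. If constraints may expire, every algorithm has competitive ratio at least*
$$(1-17q)\Bigl(1+\frac1\varepsilon\Bigr)\ln K .$$
*The instances have unit costs and 0–1 experts. Each round has one constraint, with 0–1 coefficients, right-hand side $1$ and at most $K$ variables.*

*Proof.* Let $N=\lceil K^{1-q}\rceil$ and $M=\lfloor(K-1)/N\rfloor$. For each label create a group of $M$ resources. For each odd $t$ create an unlabelled resource $r_t$. The only constraint of round $t$ is
$$x(S_t)+x_{r_t}\ge1\quad(t\text{ odd}),\qquad\qquad x(S_t)\le1\quad(t\text{ even}).$$

*Experts.* There are three kinds.

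1. For each resource with label in $S_t$, one expert selects that resource alone.
2. For each label outside $S_t$, one expert selects its whole group, together with $r_t$ if $t$ is odd.
3. A default expert selects $r_t$ if $t$ is odd, and nothing otherwise.

All of them are feasible and depend only on $t$ and $S_t$. Their number is at most $NM+1\le K$.

*Cost.* By Lemma 1, the expected purchase of labelled resources is at least
$$\mathbb E\sum_{t\text{ odd}}\bigl[q(1+\varepsilon)(1-x^t_{r_t})-q\bigr].$$
The algorithm also pays at least $x^t_{r_t}$ for each $r_t$. Since $q(1+\varepsilon)\le1$, its expected total cost is at least $q\varepsilon T$.

*Benchmark.* Take $\nu$ from Lemma 2 and put
$$\hat\nu=\nu/\pi,\qquad Z=\hat\nu([N]),\qquad\Delta=\sum_{t=1}^{2T}|\hat\nu(S_t)-1|,\qquad W=1+\Delta+Z/M .$$
Give weight $\hat\nu_i/(MW)$ to every expert of the first two kinds that belongs to label $i$. These weights sum to at most $(\hat\nu(S_t)+Z/M)/W\le1$. The default expert receives the rest.

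In every round, this combination puts $\hat\nu_i/(MW)$ on each resource of group $i$. In an odd round $t$, it also puts on $r_t$ the amount
$$1-\hat\nu(S_t)/W\ \le\ W-\hat\nu(S_t)\ \le\ 2\Delta+Z/M .$$
Hence $\texttt{LIN-COMB}\le Z+T(2\Delta+Z/M)$. Since $\mathbb EZ\le2$ and $\mathbb E\Delta\le4T\delta_N$,
$$\mathbb E\,\texttt{LIN-COMB}\le2+8T^2\delta_N+2T/M .$$

For fixed $q$ we have $T=O(K^{q^2/10}\ln K)$ by (1). Also $\delta_N\le8K^{-(1-q)q^2/2}$ and $M=\Theta(K^q)$. So the expected benchmark is at most $2+o(1)$, uniformly in $\varepsilon$. Dividing $q\varepsilon T$ by this quantity, and using (1) with $\ln N\ge(1-q)\ln K$, proves the theorem. $\square$

## 3 A matching upper bound

### 3.1 Competitive Algorithm

**Preprocessing.** For each covering constraint $a\cdot x\ge1$ of round $t$, scale the experts down to $\hat s_k=s_k^t/(a\cdot s_k^t)$. Define the *cap* of the constraint by $m_i=\max_k\hat s_{k,i}$. Then $1\le a\cdot m\le K$.

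More generally, suppose that every covering constraint comes with a cap $m\ge0$ satisfying $1\le a\cdot m\le D$. Call a sequence $(y^t)$ *admissible* if each $y^t$ satisfies the packing constraints of round $t$ and, for each covering constraint of that round,
$$\sum_ia_i\min\{y_i^t,m_i\}\ge1.\tag{6}$$
If $y^t$ dominates a convex combination $\sum_kw_ks_k^t$, then both $y^t$ and $m$ dominate $\sum_kw_k\hat s_k$, so (6) holds. In particular, every `LIN-COMB` solution is admissible with $D=K$.

**Algorithm.** Fix $\theta\in(0,1]$ and let $\delta=\theta/D$. For each resource, keep a step function $\xi_i:(0,\infty)\to[0,2]$ of bounded support, initially zero. The solution is $x_i=\int_0^\infty\xi_i(z)\,dz$. The value $\xi_i(z)$ plays the role of an estimate of the indicator of $y_i\ge z$. Each constraint has an update, run in continuous time.

1. *Covering.* Let $A=\sum_ia_i\int_0^{m_i}\xi_i(z)\,dz$. While $A<1$, increase $\xi_i(z)$ at rate $\frac{a_i}{c_i}(\xi_i(z)+\delta)$ for all $i$ and all $z\le m_i$ with $\xi_i(z)<2$.
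2. *Packing.* While $p\cdot x>1+\varepsilon$, decrease $\xi_i(z)$ at rate $\frac{p_i}{c_i}(\xi_i(z)+\delta)$ wherever $\xi_i(z)>0$.

Each update ends in finite time. In round $t$, apply the updates of its constraints cyclically and output the limit. We show below that the limit exists. We make no claim about running time.

### 3.2 Analysis

**Lemma 3.** *If an admissible sequence $y$ exists, then the algorithm is well defined and feasible, and*
$$\operatorname{cost}(x)\le(1+\theta)\Bigl(1+\frac1\varepsilon\Bigr)\ln\Bigl(1+\frac{2D}{\theta}\Bigr)\operatorname{cost}(y).$$

*Proof.* Let $g(w)=w-\delta\ln(1+w/\delta)$, so that $g\ge0$ and $g'(w)=w/(w+\delta)$. Define
$$\Phi=\sum_ic_i\int_0^{y_i}\ln\frac{2+\delta}{\xi_i(z)+\delta}\,dz\ +\ \frac1{1+\varepsilon}\sum_ic_i\int_0^\infty g(\xi_i(z))\,dz .$$
This potential is nonnegative and starts at zero. In each round, we first move $y$ and then run the updates.

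*Moving $y$.* The first integrand lies in $[0,\ln(1+2/\delta)]$. So $\Phi$ rises by at most $\ln(1+2D/\theta)$ times the cost of this move.

*Packing update.* The first term of $\Phi$ rises at rate at most $p\cdot y\le1$. The second falls at rate $p\cdot x/(1+\varepsilon)\ge1$. Thus $\Phi$ does not increase, and nothing is purchased.

*Covering update.* Let $\sigma=\sum_ia_i\,|\{z\le m_i:\xi_i(z)=2\}|$, where $|\cdot|$ denotes length. Then $2\sigma\le A<1$. The purchase rate is at most
$$A-2\sigma+\delta\,a\cdot m\ \le\ 1-2\sigma+\theta\ \le\ (1+\theta)(1-\sigma).$$
By (6), the first term of $\Phi$ falls at rate at least $1-\sigma$. The second rises at rate $(A-2\sigma)/(1+\varepsilon)\le(1-\sigma)/(1+\varepsilon)$. So $\Phi$ falls at rate at least $(1-\sigma)\varepsilon/(1+\varepsilon)$. The purchase rate is therefore at most $(1+\theta)(1+1/\varepsilon)$ times the rate at which $\Phi$ falls.

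Summing gives the claimed bound on the purchases made during any finite number of updates.

It remains to pass to the limit within a round. The breakpoints of the functions $\xi_i$ are among the finitely many caps seen so far, so the state lies in a finite-dimensional space. The total increase of the state is bounded, and hence so is its total decrease. The state therefore converges.

Each condition $A\ge1$ or $p\cdot x\le1+\varepsilon$ holds once in every cycle, so it holds in the limit. Since $a\cdot x\ge A$, the output is feasible. Finally, $\Phi$ is continuous in the state, so the cost bound passes to the limit. $\square$

**Theorem 3.** *For all $K\ge3$ and $\varepsilon>0$, there is an algorithm with competitive ratio*
$$\Bigl(1+\frac1\varepsilon\Bigr)\bigl(\ln K+\ln\ln K+O(1)\bigr),$$
*whether or not constraints expire. The guarantee holds against every sequence that, in each round, satisfies the packing constraints and dominates a convex combination of the experts.*

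*Proof.* Such sequences are admissible with $D=K$. Apply Lemma 3 with $\theta=1/\ln K$. $\square$

Now remove the experts, and compare with the cheapest sequence that satisfies each system without violation. Let $R(d,\varepsilon)$ be the optimal ratio when each covering constraint has at most $d$ variables and the number of resources is unrestricted. This is the problem of [5].

**Corollary 1.** *For all $d\ge2$ and $\varepsilon\in(0,1]$, we have $R(d,\varepsilon)=\Theta(\varepsilon^{-1}\log d)$ with absolute constants. If $d\to\infty$ and $d^{-o(1)}\le\varepsilon\le1$, then $R(d,\varepsilon)=(1+o(1))(1+1/\varepsilon)\ln d$.*

*Proof.* Use the cap $m_i=1/a_i$ on the support of $a$, and $m_i=0$ elsewhere. Then $1\le a\cdot m\le d$. Every feasible $y^t$ satisfies (6), since either some term equals $1$ or the sum equals $a\cdot y^t$. Lemma 3 with $\theta=1$ and with $\theta=1/\ln d$ gives the two upper bounds.

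The sharp lower bound is Theorem 2 with $K=d$. Its constraints have at most $d$ variables, and its benchmark solution is feasible. The lower bound for all $d$ and $\varepsilon$ is Claim 2 in Appendix B. $\square$

## 4 Conclusion

With revocable experts and fixed slack $\varepsilon\in(0,1]$, the logarithmic guarantee for `LIN-COMB` extends to packing constraints, and its best possible leading constant is $1+1/\varepsilon$. Integral experts and persistent constraints do not lower this constant.

Two ranges remain open. For persistent instances we proved the sharp bound only for fixed $\varepsilon$. For expiring constraints, we have not determined the ratio with $K$ experts when $\varepsilon$ is below a small inverse power of $K$.

## Appendix

### A Irrevocable experts

The next claim shows that the factor $1/\varepsilon$ cannot appear if experts never decrease a variable. The algorithm is the usual doubling strategy for combining online algorithms (see [3]).

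**Claim 1.** *If $s_k^t\ge s_k^{t-1}$ for all $k$ and $t$, then `LIN-COMB` equals the final cost of the best expert. Moreover, the ratio $4H_K$ is attainable with $\varepsilon=0$, where $H_K=\sum_{j\le K}1/j$.*

*Proof.* Any benchmark sequence costs at least as much as its last vector. That vector is a convex combination of the experts' last vectors, so it costs at least as much as the cheapest of them. Following that expert attains this value.

For the algorithm, output zero while some expert has cost zero. When the cheapest expert has cost in $(2^{j-1},2^j]$, output the average of the experts of cost at most $2^j$. For fixed $j$ this set of experts only shrinks, so each expert's term in the average grows until it is dropped.

The $i$-th expert from the end in the order of dropping has weight at most $1/i$. The purchases for this $j$ are thus at most $2^jH_K$. Summing over $j$ gives the bound. $\square$

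### B A lower bound for sparse constraints and every slack

The instance below stacks $\lfloor\log_2d\rfloor$ copies of the sign-guessing idea behind the $\sqrt n$ lower bounds in [5, 7]. One unit of mass serves all the copies. The number of resources is exponential in $1/\varepsilon^2$.

**Claim 2.** *For all $d\ge2$ and $\varepsilon\in(0,1]$, we have $R(d,\varepsilon)=\Omega(\varepsilon^{-1}\log d)$.*

*Proof.* For $\varepsilon>1/4$, the classical covering instance [10] suffices. Require total amount at least $1$ on a set of $d$ unit-cost resources, and repeatedly remove the resource on which the algorithm holds the most. The algorithm pays at least $H_d$, and the optimum is $1$.

Now let $\varepsilon\le1/4$ and $b=\lfloor\log_2d\rfloor$. Let $r$ be the largest odd integer with $r\le1/(12\varepsilon^2)$, so that $r\ge1/(36\varepsilon^2)$. The resources are the pairs $(h,w)\in\{\pm1\}^r\times\{\pm1\}^b$, with unit costs. All constraints persist.

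First present the covering constraints $\sum_wx_{h,w}\ge2^{-r}$, one for each $h$. Each has at most $d$ variables, and together they force total amount at least $1$.

Then take the pairs $(\beta,j)\in[b]\times[r]$ one at a time. Choose a sign $\sigma_{\beta,j}$ such that the algorithm currently holds at least $1/2$ on
$$F_{\beta,j}=\{(h,w):\ \sigma_{\beta,j}\,h_jw_\beta=-1\},$$
and add the packing constraint $\sum_{(h,w)\in F_{\beta,j}}x_{h,w}\le\frac12-\varepsilon$. Since $(1+\varepsilon)(\frac12-\varepsilon)\le\frac12-\frac\varepsilon2$, the algorithm must release at least $\varepsilon/2$. Everything released was purchased earlier, so its cost is at least $br\varepsilon/2\ge b/(72\varepsilon)$.

It remains to show that every choice of signs admits a fixed feasible solution of cost $1$. Put amount $2^{-r}$ on each resource $(h,w(h))$, where $w_\beta(h)=\operatorname{sign}\sum_j\sigma_{\beta,j}h_j$. This satisfies the covering constraints.

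Let $h$ be uniform and $X=\sum_jh_j$. Then $\mathbb EX^2=r$ and $\mathbb EX^4\le3r^2$, so Hölder's inequality gives $\mathbb E|X|\ge\sqrt{r/3}$. By symmetry,
$$\mathbb E\bigl[\sigma_{\beta,j}h_jw_\beta(h)\bigr]=\frac{\mathbb E|X|}{r}\ge\frac1{\sqrt{3r}}\ge2\varepsilon .$$
Hence this solution holds at most $\frac12-\varepsilon$ on every $F_{\beta,j}$. $\square$
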